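# The Price of Gaussian Measurements in Agnostic Bosonic Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic tomography of pure bosonic Gaussian states asks for a pure Gaussian state whose infidelity with an unknown $n$-mode state is within $\epsilon$ of the least possible value, $\mathrm{opt}$. Arulandu, Chen, Chen, Li and Ma solved this problem using photon counting. They also showed that Gaussian measurements can efficiently reach $O(\mathrm{opt})+\epsilon$, but not $\mathrm{opt}+\epsilon$.

We determine how much Gaussian measurements lose. When $\mathrm{opt}$ is below a universal constant, they reach $\mathrm{opt}+O(\mathrm{opt}^2)+\epsilon$ in polynomial time, and the quadratic term is optimal. Going below that term costs $\epsilon^{-1}\exp\big(\Theta(n^{1/3}\log^{2/3}(\mathrm{opt}^2/\epsilon))\big)$ copies, up to logarithmic factors and a warm start. Yet $\mathrm{poly}(1/\epsilon)$ on-off photon detections, regardless of the number of modes, restore a polynomial-time $\mathrm{opt}+\epsilon$ guarantee. For fixed $\epsilon$, we extend the last two results to arbitrary $\mathrm{opt}$.

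## 1 Introduction

Homodyne and heterodyne detection are the most accessible measurements in quantum optics. They suit Gaussian states well, since they turn a Gaussian state into a classical Gaussian distribution. A state prepared in a laboratory is only approximately Gaussian, however, and one would like to find its best Gaussian description with the same equipment.

This task was formalized in [ACCLM26]. Let $\mathcal G$ be the set of pure Gaussian states on $n$ modes, and for an arbitrary state $\rho$ put
$$\mathrm{opt}=1-\sup_{\psi\in\mathcal G}\langle\psi|\rho|\psi\rangle .$$
The learner receives copies of $\rho$ and must output $\hat\psi\in\mathcal G$ with infidelity $1-\langle\hat\psi|\rho|\hat\psi\rangle\le\mathrm{opt}+\epsilon$.

In the *high-fidelity regime*, where $\mathrm{opt}$ is below a universal constant, [ACCLM26] achieve this by measuring $\tilde O(n^2/\epsilon)$ copies in a non-Gaussian way. With Gaussian measurements alone they obtain $O(\mathrm{opt})+\epsilon$, and they prove that $\mathrm{opt}+c\,\mathrm{opt}^2$ requires $\exp(\Omega(n^{1/3}))$ copies. So photon counting contributes something. We ask:

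> *How much does it contribute, measured in infidelity, in copies, or in the number of times a photon detector must be used?*

### 1.1 Results

Let $E$ bound the mean photon number of a closest pure Gaussian state. We first show that Gaussian measurements lose nothing to first order.

**Theorem 1.1** (Quadratic excess (informal, see Theorem 3.1)). *In the high-fidelity regime, Gaussian measurements on $\tilde O(n^2/\epsilon+n^2\log\log E)$ copies achieve infidelity $\mathrm{opt}+O(\mathrm{opt}^2)+\epsilon$ in polynomial time.*

This improves the approximation ratio of [ACCLM26] from $O(1)$ to $1+O(\mathrm{opt})$ at the same copy complexity, up to logarithms, and it matches their lower bound. We next determine the cost of a smaller excess.

**Theorem 1.2** (Copy complexity below the quadratic term (informal, see Theorem 4.1)). *Suppose it is promised that $\mathrm{opt}\le\eta$, where $\eta$ is below a universal constant, and let $\eta^2e^{-cn}\le\epsilon\le c\eta^2$. Up to logarithmic factors and a warm start, Gaussian measurements need*
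$$\epsilon^{-1}\exp\Big(\Theta\big(n^{1/3}\log^{2/3}(\eta^2/\epsilon)\big)\Big)$$
*copies to reach $\mathrm{opt}+\epsilon$, and this many suffice.*

We know of no earlier upper bound that is subexponential in $n$. The same proof shows that estimating the fidelity with one known pure Gaussian state takes $\exp(\Theta(n^{1/3}\log^{2/3}(1/\epsilon)))$ copies under Gaussian measurements (Corollary 4.5).

This large cost is caused by a number of missing bits that does not grow with $n$. A *vacuum test* is a Gaussian operation followed by the measurement $\{|0\rangle\langle0|,\,I-|0\rangle\langle0|\}$, which reports whether any detector clicked.

**Theorem 1.3** (Few detections suffice (informal, see Theorem 5.1)). *In the high-fidelity regime, polynomially many Gaussian measurements and $\mathrm{poly}(1/\epsilon)$ vacuum tests achieve $\mathrm{opt}+\epsilon$ in polynomial time.*

**Theorem 1.4** (Arbitrary states (informal, see Theorem 6.1)). *Fix $\epsilon$ and let $\mathrm{opt}$ be arbitrary. Then $\mathrm{opt}+\epsilon$ is achievable in polynomial time with Gaussian measurements and $\mathrm{poly}(\log\log E)$ vacuum tests. It is also achievable with Gaussian measurements alone, on $\exp(O(n^{1/3}))\,\mathrm{poly}(\log\log E)$ copies.*

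For arbitrary $\mathrm{opt}$, the protocol of [ACCLM26] makes $n^{\mathrm{poly}(1/\epsilon)}$ non-Gaussian measurements. We do not determine the best constant in Theorem 1.1, or the best dependence on $\epsilon$ in Theorems 1.3 and 1.4.

### 1.2 Our Techniques

We keep the outer loop of [ACCLM26]: rotate the current estimate to the vacuum, estimate the gradient of the fidelity there, and take a step. This gradient is the coherence between the vacuum and the one- and two-photon sectors. Each of Theorems 1.1–1.3 comes from a new way to estimate it.

**Phase symmetry and additive contamination.** If a state has infidelity $p$ with the vacuum, its heterodyne law can be at total variation distance of order $\sqrt p$ from that of the vacuum. A generic robust estimator then has parameter error $\sqrt p$, and hence excess infidelity $p$. However, the part of size $\sqrt p$ is the real part of a holomorphic function. For a filter that is invariant under $z\mapsto e^{i\varphi}z$, all of this part cancels except the gradient itself. What remains is additive contamination of mass $p$, which gives parameter error $O(p)$ and excess $O(p^2)$.

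**Filtering by photon number.** A radial function of the heterodyne outcome acts as a function of the photon number. We construct one that equals $1$ at zero photons and is below $2^{-\ell}$ elsewhere, at cost $\exp(O(n^{1/3}\ell^{2/3}))$. A dual construction with Fejér kernels shows that this cost is necessary.

**Locating the low-photon part of a state.** Heterodyne data cannot efficiently estimate the $k$-photon block of a state. We show that they can efficiently bound it from above, on any $d$-dimensional subspace, by a matrix of trace $O_k(\sqrt d)$. Repeatedly discarding the lower half of the spectrum confines the block, up to small operator norm, to a subspace whose dimension does not depend on $n$. Detectors are needed only on that subspace.

### 1.3 Related work

**Learning with Gaussian measurements.** The closest work is [ACCLM26]. We use its warm start, its descent scheme, the two-state gadget from its lower bound, and, in Section 6, its low-fidelity algorithm. For exactly Gaussian inputs, the power of Gaussian measurements is studied in [CMF+26, CGYZ26]. Pan, Zhang, Chen and Preskill [PZCP26] learn the nearest pure state from heterodyne data when the input is a mixed Gaussian state. Our inputs need not be Gaussian.

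**Fidelity estimation and data hiding.** Gaussian measurements give efficient multimode fidelity witnesses [AGKE15, CGKM21], which are one-sided bounds. The estimators of [FOS24] use non-Gaussian measurements of the Wigner function. Lower bounds through Wigner functions appear in bosonic data hiding [SW21].

**Population recovery.** The exponent $n^{1/3}\log^{2/3}(1/\epsilon)$ also governs noisy population recovery [DOS17, PSW17], from which we take the idea of using a generating function only on a short arc near $1$. Forcing an approximant to vanish at the first few integers is standard in small-error approximation of OR; see [BCWZ99].

**Classical robust statistics.** Error linear in the rate of additive contamination was obtained efficiently for Gaussians in [DKK+18]. Our filter uses matrix multiplicative weights as in [DHL19], with fresh samples in each round as in [DKPP22]. Halving the dimension goes back to [LRV16]. For $k=1$, our localization step is similar to the reweighted dimension reduction of [DIKP25] for mean-shift contamination. Squeezing forces us to treat $k\ge2$ as well.

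## 2 Preliminaries

The letters $C$ and $c$ denote large and small positive constants that may change from line to line. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. For operators it is the operator norm. Inner products are antilinear in the first argument. Each sampling step below fails with probability at most $\delta$ at the cost of a factor $O(\log(1/\delta))$, and we take union bounds without further comment.

### 2.1 Bosonic quantum systems

Fock space is $\bigoplus_{k\ge0}\mathcal H_k$, where the $k$-photon sector $\mathcal H_k$ is the symmetric subspace of $(\mathbb C^n)^{\otimes k}$. Let $\Pi_k$ project onto $\mathcal H_k$. For $z\in\mathbb C^n$, put
$$T_k(z)=z^{\otimes k}/\sqrt{k!},\qquad e(z)=\sum_{k\ge0}T_k(z),\qquad\gamma(z)=\pi^{-n}e^{-\|z\|^2}.$$
Then $\mathbb E_\gamma[T_jT_k^\dagger]=\delta_{jk}\Pi_k$. Heterodyne measurement of a state $\sigma$ has outcome law
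$$P(dz)=\langle e(z),\sigma e(z)\rangle\,\gamma(z)\,dz .$$

For $\theta=b\oplus A/\sqrt2\in\mathcal H_1\oplus\mathcal H_2$, let $K_\theta=\sum_ib_i\hat a_i^\dagger+\frac12\sum_{ij}A_{ij}\hat a_i^\dagger\hat a_j^\dagger$, so that $K_\theta|0\rangle=\theta$. The pure Gaussian states are the unit vectors $\psi(\theta)\propto e^{K_\theta}|0\rangle$ with $\|A\|_{\rm op}<1$. If $u\in\mathcal H_k$ with $k\in\{1,2\}$, then $K_u$ maps $v\in\mathcal H_m$ to $\binom{m+k}{k}^{1/2}\mathrm{Sym}(u\otimes v)$. Hence
$$\|K_u\Pi_m\|\le(m+1)\|u\|,\qquad K_u^\dagger T_{m+k}(z)=\langle u,T_k(z)\rangle\,T_m(z).\tag{1}$$

A *heterodyne protocol* applies an adaptively chosen Gaussian unitary to each copy and then heterodynes it. A *Gaussian protocol* may use Gaussian ancillas, unitaries and measurements, adaptively and across copies. As in [ACCLM26], the learner knows a bound $E\ge16$ on the mean photon number of a closest pure Gaussian state.

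### 2.2 Imported results

**Fact 2.1** (Warm start, [ACCLM26, Theorem 5.1] at constant accuracy). *For every constant $c_1>0$ there is a constant $\overline{\mathrm{opt}}>0$ with the following property. If $\mathrm{opt}\le\overline{\mathrm{opt}}$, a polynomial-time heterodyne protocol using $N_0=\tilde O(n^2\log\log E)$ copies outputs a pure Gaussian state of infidelity at most $c_1$ with probability $0.999$.*

**Fact 2.2** ([ME12]; see also [SW21]). *If $\rho$ has a nonnegative Wigner function $W_\rho$, the output law of a Gaussian protocol on $N$ copies is the image of $W_\rho^{\otimes N}$ under a Markov kernel that does not depend on $\rho$.*

**Fact 2.3** (Matrix multiplicative weights [AK07]). *Let $X_1,\dots,X_m$ be Hermitian $d\times d$ matrices of norm at most $1$. Let $U_t$ be $\exp(\frac1{20}\sum_{i<t}X_i)$, normalized to trace one. If $m\ge400\log d$, then*
$$\lambda_{\max}\Big(\frac1m\sum_tX_t\Big)\le\frac1m\sum_t\operatorname{tr}(X_tU_t)+\frac1{10}.$$

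### 2.3 From gradient estimates to learners

For a state $\sigma$, write
$$p=1-\langle0|\sigma|0\rangle,\qquad g_k=\Pi_k\sigma|0\rangle,\qquad g=g_1+g_2,\qquad F(\theta)=\langle\psi(\theta)|\sigma|\psi(\theta)\rangle .$$

**Lemma 2.4.** *For every $\sigma$ and every $\|\theta\|\le1/8$,*
$$\big|F(\theta)-F(0)-2\operatorname{Re}\langle\theta,g\rangle+\|\theta\|^2\big|\le C(\sqrt p+\|\theta\|)\|\theta\|^2 .$$

Call $\hat g\in\mathcal H_1\oplus\mathcal H_2$ a *$(\tau,\xi)$-estimate* for $\sigma$ if
$$\|\hat g-g\|\le\|g\|/10+\tau p+\xi .$$
Suppose the current hypothesis is $U|0\rangle$ for a Gaussian unitary $U$. A *step* obtains an estimate $\hat g$ for $\sigma=U^\dagger\rho U$ and moves to $U\psi(\hat g)$. It does nothing if $\|\hat g\|>1/8$.

**Proposition 2.5.** *For every $\tau_0$ there is $c_1>0$ such that the following holds whenever $\tau\le\tau_0$ and $\xi\le c_1$. Starting from infidelity at most $c_1$, any $j$ steps with $(\tau,\xi)$-estimates reach infidelity at most*
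$$\mathrm{opt}+18(\tau^2\mathrm{opt}^2+\xi^2)+2^{-j}.$$

Both statements adapt the local analysis of [ACCLM26, Section 3.4], and we prove them in Appendix A. We take $\tau_0\ge1$ from Proposition 3.3 below. This fixes $c_1$, and Fact 2.1 then fixes $\overline{\mathrm{opt}}$, which we take to be at most $1/4$. In Sections 3–5, each learner runs the warm start followed by $O(\log(2/\epsilon))$ steps with $\xi=c\sqrt\epsilon$.

## 3 Refining to $\mathrm{opt}+O(\mathrm{opt}^2)+\epsilon$ with Gaussian measurements

**Theorem 3.1.** *Let $\mathrm{opt}\le\overline{\mathrm{opt}}$ and $\epsilon\in(0,1)$. A polynomial-time heterodyne protocol using $N_0+\tilde O(n^2/\epsilon)$ copies outputs, with probability $0.99$, a pure Gaussian state of infidelity at most $\mathrm{opt}+C\,\mathrm{opt}^2+\epsilon$. It does not need to know $\mathrm{opt}$.*

### 3.1 Phase-invariant weights

Fix $k\in\{1,2\}$, and write $T=T_k$ and $d=\dim\mathcal H_k\le n^2$. A *weight* is a function $w:\mathbb C^n\to[0,1]$ of bounded support with $w(e^{i\varphi}z)=w(z)$ for all $\varphi$. With $Q=I-\Pi_0$, define
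$$R(dz)=\langle e(z),Q\sigma Qe(z)\rangle\gamma(z)\,dz,\qquad G_w=\int wTT^\dagger\,dR .$$
The measure $R$ is nonnegative and has total mass $p$.

**Lemma 3.2.** *Every weight satisfies*
$$\mathbb E_P[wTT^\dagger]=(1-p)\,\mathbb E_\gamma[wTT^\dagger]+G_w .\tag{2}$$
*If also $\mathbb E_\gamma[1-w]\le1/600$, then*
$$\|\mathbb E_P[wT]-g_k\|\le\|g_k\|/10+\sqrt{p\|G_w\|}.\tag{3}$$

*Proof.* Splitting $\sigma$ into blocks gives
$$P=\Big(1-p+2\operatorname{Re}\sum_{j\ge1}\langle T_j,g_j\rangle\Big)\gamma+R,$$
where the series converges in $L^2(\gamma)$. The rotation $z\mapsto e^{i\varphi}z$ fixes $w$ and $\gamma$ and multiplies $T_j$ by $e^{ij\varphi}$. So every term of the series integrates to zero against $wTT^\dagger$, which proves (2). Against $wT$, the only surviving term inside the parentheses is $\langle T_k,g_k\rangle$. Thus
$$\mathbb E_P[wT]=\mathbb E_\gamma[wTT^\dagger]\,g_k+\int wT\,dR .$$
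By Cauchy–Schwarz, the last term has norm at most $\sqrt{p\|G_w\|}$. For a unit vector $u\in\mathcal H_k$,
$$\mathbb E_\gamma|\langle u,T\rangle|^4=\tbinom{2k}{k}\,\mathbb E_\gamma|\langle u\otimes u,T_{2k}\rangle|^2\le6 .$$
A second use of Cauchy–Schwarz gives $\|I-\mathbb E_\gamma[wTT^\dagger]\|\le\sqrt{6/600}=1/10$. ∎

The weight may therefore remove a constant fraction of the Gaussian mass. The resulting error is proportional to $\|g_k\|$, and the descent absorbs it. This is why no factor $\log(1/\mathrm{opt})$ appears in Theorem 3.1.

### 3.2 Finding a weight

**Proposition 3.3.** *There is a universal constant $\tau_0$ such that, for every $\sigma$ and $\xi\in(0,1)$, a $(\tau_0,\xi)$-estimate can be computed in polynomial time from $\tilde O(n^2/\xi^2)$ heterodyne samples.*

*Proof.* Let $c_0=10^{-5}$ and $w_0=\mathbf 1\{\|T\|^2\le d/c_0\}$. By Markov's inequality, $\mathbb E_\gamma[1-w_0]\le c_0$. All weights below are at most $w_0$.

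*Estimating $G_w$.* Let $\hat G_w$ be the average of $wTT^\dagger$ over fresh samples from $P$, minus its average over simulated samples from $\gamma$. The summands have norm at most $d/c_0$. By (2), their second moments have norm at most $(d/c_0)(1+\|G_w\|)$, and $\|\mathbb E\hat G_w-G_w\|\le p$. With $\tilde O(d/\xi^2)$ samples, the matrix Bernstein inequality gives
$$\|\hat G_w-G_w\|\le p+\xi+\|G_w\|/100.\tag{4}$$

*The filter.* For each guess $s\in\{\xi,2\xi,4\xi,\dots\}\cap(0,4]$, start with $w=w_0$ and $B=sd/c_0$. While $B\ge s/c_0$, run the following phase, with $m=\lceil400\log(2d)\rceil$.

1. For $t=1,\dots,m$, let $U_t\propto\exp\big(\sum_{1\le i<t}\hat G_{w_i}/(40B)\big)$ have trace one. Put $w_t=w\cdot\exp\big(-\frac{8s}{B}\,T^\dagger U_tT\big)$ and compute $\hat G_{w_t}$.
2. Replace $w$ by $\frac1m\sum_{t=1}^mw_t$, and halve $B$.

There are $O(\log(2d))$ phases. Each function produced is phase invariant and can be evaluated in polynomial time. Since $\mathbb E_\gamma[T^\dagger U_tT]=1$, a phase increases $\mathbb E_\gamma[1-w]$ by at most $8s/B$. Summing over phases, every guess ends with $\mathbb E_\gamma[1-w]\le17c_0<1/600$.

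*Progress.* Suppose $s\ge p+\xi$. We show that $\|G_w\|\le B$ is preserved. It holds initially because $R$ has mass $p$. During a phase $G_{w_t}\preceq G_w$, so the error in (4) is at most $B/50$ and $\|\hat G_{w_t}\|\le2B$. Moreover,
$$\operatorname{tr}(G_{w_t}U_t)\le p\,\sup_{y\ge0}ye^{-8sy/B}=\frac{pB}{8es}\le\frac B{20}.$$
Fact 2.3 with $X_t=\hat G_{w_t}/(2B)$ gives
$$\Big\|\frac1m\sum_tG_{w_t}\Big\|\le\frac B{20}+\frac{2B}{50}+\frac{2B}{10}\le\frac B2 .$$
So this guess ends with $\|G_w\|\le s/c_0$.

*Output.* Some guess lies in $[p+\xi,\,2(p+\xi)]$. Among the final weights, choose the one that minimizes $\lambda_{\max}(\hat G_w)$. By (4), it has $\|G_w\|\le C(p+\xi)$. Let $\hat g_k$ be the average of $wT$ over $\tilde O(d/\xi^2)$ fresh samples. Since $\|wT\|^2\le d/c_0$, its sampling error is at most $\xi$. Then (3) gives
$$\|\hat g_k-g_k\|\le\|g_k\|/10+C(p+\xi).$$
Combining $k=1,2$ and rescaling $\xi$ by a constant proves the proposition. ∎

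Theorem 3.1 follows from Fact 2.1 and Propositions 2.5 and 3.3.

## 4 Agnostic learning below the quadratic term

**Theorem 4.1.** *Let $\eta\le\overline{\mathrm{opt}}$ and $L=\log(\eta^2/\epsilon)$, and suppose $C\le L\le cn$. Consider the task of reaching infidelity $\mathrm{opt}+\epsilon$ under the promise $\mathrm{opt}\le\eta$.*

1. *A heterodyne protocol succeeds with probability $0.99$ using $N_0+\tilde O(1/\epsilon)\exp(Cn^{1/3}L^{2/3})$ copies.*
2. *Every Gaussian protocol that succeeds with probability $2/3$ uses at least $\epsilon^{-1}\exp(cn^{1/3}L^{2/3})$ copies, even when $\rho$ is one of two known states.*

### 4.1 A photon-number filter

Let $\Gamma_j$ be a sum of $j$ independent exponential random variables of mean one. Integration in polar coordinates shows that, for bounded $h$,
$$\mathbb E_\gamma\big[h(\|z\|^2)\,T_jT_m^\dagger\big]=\delta_{jm}\,\mathbb E[h(\Gamma_{n+m})]\,\Pi_m.\tag{5}$$

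**Lemma 4.2.** *For all integers $d,\ell\ge1$ there is a function $h:[0,\infty)\to\mathbb C$ with*
$$|h(r)|\le\Lambda e^{-r/d},\qquad\Lambda=\exp\big(C(d^{1/3}\ell^{2/3}+\ell)\big),$$
*such that $f(m)=\mathbb E\,h(\Gamma_{d+m})$ satisfies $f(0)=1$ and $|f(m)|\le2^{-\ell}/(m+1)$ for all integers $m\ge1$.*

*Proof.* Define $b$, $M$ and $Y$ by
$$1/b=5\max\{\ell,(d\ell^2)^{1/3}\},\qquad M=10/(b^2\ell),\qquad Y=(3\ell+2)b .$$
Then $Y\le1$ and $dY^2\le(d\ell^2)^{1/3}$. Set
$$\kappa(x)=\frac{\sin\big(b\sqrt{x^2+2Mx}\big)}{b\sqrt{x^2+2Mx}},\qquad\phi(x)=\kappa(x)^{2\ell+2}\prod_{j=1}^\ell\frac{\sin(b(j-x))}{\sin(bj)} .$$
The entire function $\kappa$ is a shifted Fourier transform of the Kaiser window.

*Values at the integers.* We have $\phi(0)=1$ and $\phi(1)=\dots=\phi(\ell)=0$. For $m>\ell$, we have $\kappa(m)^2\le1/(2b^2Mm)=\ell/(20m)$. Since $\sin(bj)\ge2bj/\pi$, the product has modulus at most $(\pi m/2)^\ell/\ell!\le(5m/\ell)^\ell$. Therefore
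$$|\phi(m)|\le\frac{\ell}{20m}\,4^{-\ell}\le\frac{2^{-\ell}}{m+1}.$$

*Fourier representation.* Let $\omega$ be uniform on the unit sphere of $\mathbb R^3$. The identity $\mathbb E\,e^{iv\cdot\omega}=\sin\sqrt{v\cdot v}/\sqrt{v\cdot v}$ extends analytically to $v\in\mathbb C^3$. Taking $v=b(x+M,-iM,0)$ gives
$$\kappa(x)=\mathbb E\big[e^{ib\omega_1x}\,e^{bM(i\omega_1+\omega_2)}\big].$$
So $\kappa$ is the Fourier transform of a complex measure on $[-b,b]$ of total variation at most $e^{bM}$. The $j$th sine factor is the transform of a measure on $\{\pm b\}$ of total variation at most $\pi/(2bj)$. Convolving these measures, we get $\phi(x)=\int e^{itx}\mu(dt)$, where $\mu$ is supported on $[-Y,Y]$ and has total variation at most
$$e^{(2\ell+2)bM}\,\frac{(\pi/2b)^\ell}{\ell!}\le e^{42/b}.$$

*The radial function.* Put $a=Y^2+1/d$ and $\lambda_t=e^{a-it}$, and define
$$h(r)=\int\lambda_t^d\,e^{-(\lambda_t-1)r}\,\mu(dt).$$
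For $|t|\le1$ we have $\cos t\ge e^{-t^2}$, so $\operatorname{Re}\lambda_t\ge1+1/d$ on the support of $\mu$. Also $|\lambda_t|^d=e^{dY^2+1}$. This proves the bound on $h$. Finally, $\mathbb E\,e^{-(\lambda-1)\Gamma_j}=\lambda^{-j}$, so $f(m)=e^{-am}\phi(m)$. ∎

**Proposition 4.3.** *For every $\sigma$, integer $\ell\ge1$ and $\xi\in(0,1)$, a $(2^{1-\ell},\xi)$-estimate can be obtained from $\xi^{-2}\exp(C(n^{1/3}\ell^{2/3}+\ell))$ heterodyne samples.*

*Proof.* For $k\in\{1,2\}$, take $h$ from Lemma 4.2 with $d=n+k$. Let $\hat g_k$ be the sample average of $h(\|z\|^2)T_k(z)$. Each summand has norm at most $\Lambda d$, so the stated number of samples gives sampling error at most $\xi/2$.

For a unit vector $u\in\mathcal H_k$, equations (1) and (5) give
$$\mathbb E_P\big[h(\|z\|^2)\langle u,T_k\rangle\big]=\sum_{m\ge0}f(m)\operatorname{tr}(\sigma\,\Pi_mK_u^\dagger\Pi_{m+k}).$$
The term $m=0$ equals $\langle u,g_k\rangle$. Put $p_m=\operatorname{tr}(\sigma\Pi_m)$. The trace norm of $\Pi_{m+k}\sigma\Pi_m$ is at most $\sqrt{p_mp_{m+k}}$. By (1), the remaining terms have total modulus at most
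$$\sum_{m\ge1}|f(m)|\,(m+1)\sqrt{p_mp_{m+k}}\le2^{-\ell}p .$$
Adding the errors for $k=1,2$ completes the proof. ∎

*Proof of Theorem 4.1(1).* Choose $\ell=O(L)$ with $18\cdot4^{1-\ell}\eta^2\le\epsilon/3$, and apply Propositions 4.3 and 2.5. Since $L\le n$, we have $L\le n^{1/3}L^{2/3}$. ∎

### 4.2 Hardness for Gaussian measurements

Let $W_0$ be the Wigner function of the vacuum. We use the same product states as [ACCLM26, Section 5.2]. Our mixing measures are different, and they trade a smaller gap in vacuum probability for much closer Wigner functions.

**Lemma 4.4.** *Let $\ell$ be an integer with $1\le\ell\le n/60^3$, and let $K=\lfloor(n\ell^2)^{1/3}/60\rfloor$. There are Fock-diagonal $n$-mode states $\sigma_\pm$ with nonnegative Wigner functions such that*
$$D:=\langle0|(\sigma_+-\sigma_-)|0\rangle\ge16^{-\ell},\qquad\int\frac{(W_{\sigma_+}-W_{\sigma_-})^2}{W_0}\le4^{-K}.$$

*Proof.* Note that $K\ge\ell$ and that $r:=64K^2/(n\ell)\le1/2$. Let $\mathsf F_K$ be the Fejér probability measure on the circle, whose Fourier coefficients are $(1-|j|/K)_+$. Put $\nu_+=(\delta_0+\mathsf F_K)/2$ and $\nu_-=\mathsf F_{2K}$. The Fourier coefficients $c_j$ of $\nu_+-\nu_-$ are nonnegative. They vanish for $|j|\le K$ and equal $1/2$ for $|j|\ge2K$. With $t(\varphi)=r(1-\cos\varphi)/2$, define
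$$\sigma_\pm=\mathbb E_{\varphi\sim\nu_\pm}\big((1-t)|0\rangle\langle0|+t|1\rangle\langle1|\big)^{\otimes n}.$$

*Wigner functions.* Write $(x_i,y_i)$ for the phase-space coordinates of mode $i$, and put $Z_i=x_i^2+y_i^2-1$. Then
$$W_{\sigma_\pm}=W_0\,\mathbb E_{\nu_\pm}\prod_i(1+2tZ_i)\ge0 .$$
Under $W_0$, the $Z_i$ are independent with mean zero and variance one. Since $t^j$ is a trigonometric polynomial of degree $j$, its two expectations agree for $j\le K$. Hence the integral in the lemma equals
$$\sum_{j>K}\binom nj4^j\big(\mathbb E_{\nu_+}t^j-\mathbb E_{\nu_-}t^j\big)^2\le\sum_{j>K}\Big(\frac{4enr^2}{K}\Big)^j\le4^{-K},$$
where we used $4enr^2/K\le4e\cdot64^2/60^3<1/4$.

*Vacuum probabilities.* Let $S$ be a sum of $n$ independent steps, each equal to $+1$ or $-1$ with probability $r/4$ apiece and to $0$ otherwise. Then $(1-t(\varphi))^n=\mathbb E\,e^{i\varphi S}$, so $D=\mathbb E\,c_S\ge\Pr[S\ge2K]$.

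Split the steps into $\ell$ blocks of size at least $n/(2\ell)$. A block sum $X$ is symmetric and has variance $v\ge16K^2/\ell^2\ge1$. Also $\mathbb EX^4\le v+3v^2\le4v^2$. The Paley–Zygmund inequality gives
$$\Pr[X\ge2K/\ell]\ge\tfrac12\Pr[X^2\ge v/4]\ge9/128>1/16 .$$
The blocks are independent, so $D\ge16^{-\ell}$. ∎

*Proof of Theorem 4.1(2).* We work on $n+1$ modes, which affects only the constants. Apply Lemma 4.4 with $\ell=\lfloor L/6\rfloor-1$, so that $\epsilon\le\eta^2\,256^{-\ell-1}$. Following [ACCLM26], set
$$\omega_\pm=\tfrac34|0\rangle\langle0|+\tfrac14|1\rangle\langle1|\pm\tfrac14\big(|0\rangle\langle1|+|1\rangle\langle0|\big),$$
$$\rho_\pm=(1-\eta)|0\rangle\langle0|+\tfrac\eta2\big(\sigma_+\otimes\omega_\pm+\sigma_-\otimes\omega_\mp\big).$$
The two states have the same vacuum probability $F_0\ge1-\eta$, so both satisfy the promise.

*A learner distinguishes them.* The average of $\rho_+$ and $\rho_-$ is Fock-diagonal with largest entry $F_0$. So no pure state has fidelity above $F_0$ with both. Let $\beta=\eta D/8$. The matrix element of $\rho_\pm$ between the vacuum and one photon in the last mode is $\pm\beta$. The coherent state of amplitude $\pm\beta$ in that mode therefore has fidelity with $\rho_\pm$ at least
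$$e^{-\beta^2}(F_0+2\beta^2)\ge F_0+\beta^2/2>F_0+\epsilon .$$
Thus a successful output has fidelity above $F_0$ with the true state, and it determines the sign.

*Distinguishing is expensive.* On one mode, $W_{\omega_\pm}=\frac12W_0\big((x\pm1/\sqrt2)^2+y^2+\frac12\big)\ge0$. So $W_{\omega_+}-W_{\omega_-}=\sqrt2\,xW_0$, and $\int2x^2W_0=1$. We also have $W_{\rho_\pm}\ge(1-\eta)W_0$ and $\rho_+-\rho_-=\frac\eta2(\sigma_+-\sigma_-)\otimes(\omega_+-\omega_-)$. It follows that
$$\chi^2(W_{\rho_+}\|W_{\rho_-})\le\eta^24^{-K}.$$
The $N$-fold products have $\chi^2$-divergence at most $\exp(N\eta^24^{-K})-1$. By Fact 2.2, success requires
$$N\ge c\,\eta^{-2}4^K=c\,\epsilon^{-1}e^{-L}4^K .$$
In the range $C\le L\le cn$ we have $K\ge L$ and $K=\Theta(n^{1/3}L^{2/3})$, which proves the claim. ∎

**Corollary 4.5.** *Let $e^{-cn}\le\epsilon\le c$. Estimating the fidelity of an arbitrary state with a known pure Gaussian state to within $\epsilon$ has copy complexity $\exp(\Theta(n^{1/3}\log^{2/3}(1/\epsilon)))$ under Gaussian protocols.*

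*Proof.* Rotate the target to the vacuum, and take $h$ from Lemma 4.2 with $d=n$. By (5), $\mathbb E_P\,h(\|z\|^2)=\sum_mf(m)p_m$ is within $2^{-\ell}$ of the fidelity $p_0$. Averaging with $\ell=\lceil\log_2(2/\epsilon)\rceil$ gives the upper bound. For the lower bound, use Lemma 4.4 with the largest $\ell$ such that $16^{-\ell}>2\epsilon$. By Cauchy–Schwarz, $\|W_{\sigma_+}-W_{\sigma_-}\|_1\le2^{-K}$, so Fact 2.2 forces $N\ge c\,2^K$. ∎

## 5 Agnostic learning with few vacuum tests

**Theorem 5.1.** *Let $\mathrm{opt}\le\overline{\mathrm{opt}}$ and $\epsilon\in(0,1)$. A polynomial-time protocol reaches infidelity $\mathrm{opt}+\epsilon$ with probability $0.99$ using Gaussian unitaries, $N_0+\mathrm{poly}(n,\log(2/\epsilon))$ heterodyne measurements, and $\mathrm{poly}(1/\epsilon)$ vacuum tests. The number of vacuum tests does not depend on $n$ or $E$.*

### 5.1 A one-sided estimate of the $k$-photon block

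In this subsection and the next, $k\ge1$ is arbitrary and constants may depend on $k$.

**Lemma 5.2.** *Let $S\subseteq\mathcal H_k$ be a subspace of dimension $d\ge1$. There is a map $X$ from $\mathbb C^n$ to Hermitian operators on $S$, computable in time $Cn^{O(k)}$, such that for all $z$,*
$$\|X(z)\|\le Cn^k,\qquad\operatorname{tr}X(z)\le C\sqrt d .$$
*Moreover, for every state $\sigma$ and every $u\in S$,*
$$\mathbb E_P\langle u,Xu\rangle\ge\tfrac12\langle u,\sigma u\rangle .$$

*Proof.* For $u\in\mathcal H_k$, let
$$\partial_u=\frac1{\sqrt{k!}}\sum_{i_1,\dots,i_k}u_{i_1\dots i_k}\,\partial_{z_{i_1}}\cdots\partial_{z_{i_k}},$$
and let $\bar\partial_u$ be the conjugate operator. We define $X$ by
$$\langle u,Xu\rangle=\gamma^{-1}\,\partial_u\bar\partial_u(w\gamma),$$
for a smooth cutoff $w$ that we now construct.

*The cutoff.* Identify $z\in\mathbb C^n$ with $x\in\mathbb R^{2n}$. Let $\mathcal L=\sum_u\partial_u\bar\partial_u$, summed over an orthonormal basis of $S$. This real operator equals $\langle B,\nabla^{2k}\rangle$ for a real symmetric tensor $B$. We have $\|B\|\le\sqrt d$. Indeed, $\sum_uu\otimes\bar u$ has norm $\sqrt d$, and neither passing to real derivatives nor symmetrizing increases the norm.

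Let $h_m=\gamma^{-1}\nabla^m\gamma$ be the Hermite tensors. For $0\le j\le2k$, let $H_j$ be the tensor of order $j$ obtained by contracting $B$ with $h_{2k-j}$. The generating function $\gamma(x+y)/\gamma(x)=e^{-2x\cdot y-\|y\|^2}$ gives, with $m=2k-j$,
$$\nabla H_j=-2m\,H_{j+1},\qquad\mathbb E_\gamma\|H_j\|^2=2^m\,m!\,\|B\|^2,\tag{6}$$
where $H_{2k}=B$ is constant. Collect these tensors into one vector, and set
$$J(x)=\Big(\frac x{\sqrt n},\frac{H_0(x)}{\sqrt d},\dots,\frac{H_{2k}(x)}{\sqrt d}\Big),\qquad V=\|J\|^2,\qquad w=e^{-cV}.$$
By (6), $\mathbb E_\gamma V\le C$. For small $c$, Jensen's inequality then gives $\mathbb E_\gamma w\ge1/2$. Phase rotations act orthogonally on $\mathbb R^{2n}$ and preserve $\mathcal L$ and $\gamma$. They therefore preserve each $\|H_j\|$, and hence $w$.

*Upper bounds.* By (6), differentiating a component $H_j$ of $J$ gives a bounded multiple of another component. Also $\|\nabla(x/\sqrt n)\|=\sqrt2$. So $\|\nabla^jJ\|\le C(1+\|J\|)$ for $j\le2k$, in the Euclidean tensor norm. The product rule and Cauchy–Schwarz give $\|\nabla^jV\|\le C(1+V)$. The chain rule then gives
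$$\|\nabla^jw\|\le C(1+V)^je^{-cV}.$$
Since $\|H_j\|\le\sqrt{dV}$, the Leibniz rule yields
$$\operatorname{tr}X=\gamma^{-1}\mathcal L(w\gamma)=\sum_{j=0}^{2k}\binom{2k}j\langle\nabla^jw,H_j\rangle\le C\sqrt d\,(1+V)^{2k+1}e^{-cV}\le C\sqrt d .$$

Each $h_m$ is a linear combination of boundedly many tensor products of copies of $x$ and of the identity matrix. Hence $\|h_m\|\le C(n+\|x\|^2)^{m/2}\le Cn^k(1+V)^k$ for $m\le2k$. The same Leibniz expansion, applied to one unit vector $u$, gives $|\langle u,Xu\rangle|\le Cn^k$.

*Lower bound.* Write $\sigma=\sum_i\phi_i\phi_i^\dagger$ and $f_i(z)=\langle\phi_i,e(z)\rangle$. Each $f_i$ is holomorphic, $\partial_uf_i(0)=\langle\phi_i,u\rangle$, and $P=q\gamma$ with $q=\sum_i|f_i|^2$.

Every derivative of $q=\langle e,\sigma e\rangle$ is bounded by a polynomial times $e^{\|z\|^2}$. Every derivative of $w\gamma$ is bounded by a polynomial times $e^{-(1+c/n)\|z\|^2}$. So we may integrate by parts:
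$$\mathbb E_P\langle u,Xu\rangle=\int(\partial_u\bar\partial_uq)\,w\gamma=\sum_i\mathbb E_\gamma\big[w\,|\partial_uf_i|^2\big].$$
By the mean value property and Jensen's inequality, the average of $|\partial_uf_i(e^{i\varphi}z)|^2$ over $\varphi$ is at least $|\partial_uf_i(0)|^2$. Since $w\gamma$ is phase invariant, the sum is at least
$$\mathbb E_\gamma[w]\sum_i|\langle\phi_i,u\rangle|^2\ge\tfrac12\langle u,\sigma u\rangle .$$

Finally, evaluating $X$ involves only tensors of order $O(k)$, which gives the running time. ∎

### 5.2 Iterative localization

**Proposition 5.3.** *Let $\sigma$ be any state and $\zeta\in(0,1)$. With $Cn^{O(k)}$ heterodyne samples and time, one can find a subspace $S\subseteq\mathcal H_k$ of dimension at most $C\zeta^{-2}$ such that $\langle u,\sigma u\rangle\le\zeta$ for every unit vector $u\in\mathcal H_k$ orthogonal to $S$.*

*Proof.* Start with $S=\mathcal H_k$. While $d=\dim S$ exceeds a threshold $r$, take $X$ from Lemma 5.2 and estimate $M=\mathbb E_PX$ to operator-norm error $d^{-1/2}$. Since $d\le n^k$ and $\|X\|\le Cn^k$, this takes $Cn^{O(k)}$ fresh samples. Replace $S$ by the span of the top $\lfloor d/2\rfloor$ eigenvectors of the estimate.

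The matrix $M$ is positive semidefinite with trace at most $C\sqrt d$. So its eigenvalue of rank $\lfloor d/2\rfloor+1$ is at most $2C/\sqrt d$. By Weyl's inequality and Lemma 5.2, every unit vector in the discarded subspace satisfies $\langle u,\sigma u\rangle\le(4C+4)/\sqrt d$.

A unit vector $u\in\mathcal H_k$ orthogonal to the final subspace is an orthogonal sum $\sum_iu_i$, where $u_i$ was discarded at dimension $d_i$. These dimensions exceed $r$ and at least halve in each round. Therefore
$$\langle u,\sigma u\rangle\le\Big(\sum_i\|\sigma^{1/2}u_i\|\Big)^2\le\sum_i\frac{4C+4}{\sqrt{d_i}}\le\frac{C'}{\sqrt r}.$$
Take $r=(C'/\zeta)^2$. ∎

### 5.3 Main result

*Proof of Theorem 5.1.* By Proposition 2.5, it suffices to produce $(0,\xi)$-estimates. Apply Proposition 5.3 for $k=1,2$ with $\zeta=\xi^2/8$, and let $S$ be the sum of the two subspaces. Since $|\langle u|\sigma|0\rangle|^2\le\langle u,\sigma u\rangle$, the component of $g$ orthogonal to $S$ has norm at most $\xi/2$.

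Let $u_1,\dots,u_r$ be an orthonormal basis of $S$ as a real space, so that $r=O(\xi^{-4})$. By Lemma 2.4,
$$\frac{F(tu_i)-F(0)}{2t}=\operatorname{Re}\langle u_i,g\rangle+O(t).$$
Take $t=c\xi/\sqrt r$. Each value of $F$ is the acceptance probability of a vacuum test, so $\tilde O(t^{-4})$ tests estimate it to within $t^2$. This determines the component of $g$ in $S$ to within $\xi/2$, using $\mathrm{poly}(1/\xi)$ tests in total. ∎

Gaussian measurements can therefore produce a short list of candidates efficiently, even though they cannot efficiently choose among them.

**Corollary 5.4.** *If $\mathrm{opt}\le\overline{\mathrm{opt}}$, a heterodyne protocol with $N_0+2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n)$ copies outputs $2^{\mathrm{poly}(1/\epsilon)}$ pure Gaussian states. With probability $0.99$, one of them has infidelity at most $\mathrm{opt}+\epsilon$.*

*Proof.* Whenever the protocol of Theorem 5.1 calls for a vacuum test, continue with both outcomes on separate fresh copies. A true run can be coupled with a root-to-leaf path of the resulting tree. ∎

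## 6 The low-fidelity regime

In this section a vacuum test may include uniform photon loss, which is a Gaussian channel. Constants and the degrees of polynomials may depend on $\epsilon$.

**Theorem 6.1.** *Fix $\epsilon\in(0,1)$ and let $\rho$ be arbitrary. Infidelity $\mathrm{opt}+\epsilon$ can be reached with probability $0.99$ in either of the following ways:*

1. *in time $\mathrm{poly}(n,\log\log E)$, using Gaussian unitaries, heterodyne measurements, and $\mathrm{poly}(\log\log E)$ vacuum tests;*
2. *by a Gaussian protocol on $\exp(O(n^{1/3}))\,\mathrm{poly}(\log\log E)$ copies.*

*Proof.* We modify the algorithm of [ACCLM26, Theorem 4.19] and otherwise rely on its analysis. Put $\alpha=\epsilon/4$. That algorithm uses non-Gaussian measurements in three places.

*Pruning.* The unsqueezing stage [ACCLM26, Theorem 4.1] returns $O(1/\alpha)$ Gaussian bases. If $1-\mathrm{opt}\ge\alpha$, the optimal state has mean photon number $O_\alpha(1)$ in one of them. This stage computes $\mathrm{poly}(\log\log E)$ estimates $\hat w$ of cutoff masses $\operatorname{tr}(\sigma\Pi_{\le k})$ to within $\alpha/16$. Here $\sigma$ is a Gaussian rotation of $\rho$, and $k$ depends on the current bound on the squeezing.

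Let $t=\alpha/(32k)$ and $k'=\lceil t^{-1}\log(32/\alpha)\rceil=O_\alpha(k)$. After loss with transmissivity $t$, the vacuum probability of $\sigma$ is $\sum_m(1-t)^mp_m$. Estimating it to within $\alpha/32$ gives a number $\hat w$ with
$$\operatorname{tr}(\sigma\Pi_{\le k})-\alpha/16\le\hat w\le\operatorname{tr}(\sigma\Pi_{\le k'})+\alpha/16 .$$

The analysis of one block [ACCLM26, Lemma 4.8] uses $\hat w$ twice. The lower bound shows that a useful basis survives, and it is unchanged. The upper bound limits the number of surviving bases by a packing argument. That argument applies at cutoff $k'$ once we put $k'$ in place of $k$ in the separation threshold $C_{\rm sep}(16k/\alpha)^{32}$. This multiplies the photon and squeezing bounds after a block by $O_\alpha(1)$. The squeezing recursion $A\mapsto O_\alpha(\sqrt A)$ is therefore preserved, and so is the conclusion of the stage.

*Tomography.* In each returned basis, the optimizer [ACCLM26, Theorem 4.9] uses $\sigma$ only to obtain one matrix. This matrix must be positive semidefinite, have trace at most one, be supported on at most $K=O_\epsilon(1)$ photons, and lie within $\epsilon/64$ of $\Pi_{\le K}\sigma\Pi_{\le K}$ in operator norm. The rest of the optimizer is classical and runs in polynomial time.

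Apply Proposition 5.3 for $k=1,\dots,K$. Let $\Pi_S$ project onto the span of the vacuum and the resulting subspaces. Then $\|\sigma^{1/2}(\Pi_{\le K}-\Pi_S)\|^2\le K\zeta$, and so
$$\|\Pi_{\le K}\sigma\Pi_{\le K}-\Pi_S\sigma\Pi_S\|\le2\sqrt{K\zeta}\le\epsilon/128$$
for a suitable constant $\zeta$. The subspace $S$ has constant dimension, so the subnormalized states on $S$ have an $(\epsilon/128)$-net of constant size. Run the optimizer on every point of this net. One of these runs receives a valid input.

*Selection.* There are now $O_\epsilon(1)$ candidates, and one has infidelity at most $\mathrm{opt}+\epsilon/4$. If $1-\mathrm{opt}<\alpha$, every state has this property. Estimate each candidate's fidelity to within $\epsilon/4$ by vacuum tests, and output the best. This proves (1).

The vacuum tests were used only to estimate $\mathrm{poly}(\log\log E)$ vacuum probabilities to constant accuracy. Each belongs to the image of $\rho$ under a Gaussian channel. Estimating them by Corollary 4.5 instead proves (2). ∎

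## A Deferred proofs

### A.1 Proof of Lemma 2.4

By (1), $K_\theta$ has norm at most $2(m+1)\|\theta\|$ on states with at most $m$ photons. Hence $\|K_\theta^j|0\rangle\|\le j!\,(4\|\theta\|)^j$. The vector $x=e^{K_\theta}|0\rangle-|0\rangle$ is orthogonal to the vacuum, and summing the exponential series gives $\|x-\theta\|\le32\|\theta\|^2$. A direct computation shows that
$$F(\theta)-F(0)=\frac{2\operatorname{Re}\langle x|\sigma|0\rangle+\langle x,\sigma x\rangle-(1-p)\|x\|^2}{1+\|x\|^2}.$$
With $Q=I-\Pi_0$, we have $\|Q\sigma Q\|\le p$ and $\|Q\sigma|0\rangle\|\le\sqrt p$. The numerator is therefore
$$2\operatorname{Re}\langle\theta,g\rangle-\|\theta\|^2+O\big((\sqrt p+\|\theta\|)\|\theta\|^2\big).$$
Dividing by $1+\|x\|^2$ changes it by $O(\|\theta\|^3)$. ∎

### A.2 Proof of Proposition 2.5

Let $\Delta=p-\mathrm{opt}$ be the current excess, and let $\Delta'$ be the excess after one step. We have $\mathrm{opt}\le c_1$, and we maintain $\Delta\le c_1$, so that $p\le2c_1$.

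First we check that the relevant parameters are small. If $F(\theta)\ge F(0)$, then
$$\sqrt{1-p}\le\|\sigma^{1/2}\psi(\theta)\|\le|\langle0|\psi(\theta)\rangle|+\sqrt p .$$
With $x$ as above, $|\langle0|\psi(\theta)\rangle|^2=1/(1+\|x\|^2)$, so $\|x\|=O(p^{1/4})$. The one- and two-photon components of $x$ are $b$ and $(A+bb^\top)/\sqrt2$. Thus $\|\theta\|\le\|x\|+\|x\|^2$. Also $\|\hat g\|\le1.1\sqrt p+\tau_0p+\xi$. For small $c_1$, the error in Lemma 2.4 is therefore at most $\|\theta\|^2/10$, both at every such $\theta$ and at $\theta=\hat g$.

It follows that
$$\Delta\le\sup_{y\ge0}\big(2y\|g\|-0.9y^2\big)=\|g\|^2/0.9 .$$
Put $\beta=\tau p+\xi$, so that $\|\hat g-g\|^2\le\|g\|^2/50+2\beta^2$. The step increases the fidelity by at least
$$2\operatorname{Re}\langle\hat g,g\rangle-1.1\|\hat g\|^2\ge0.8\|g\|^2-1.2\|\hat g-g\|^2\ge\tfrac23\Delta-3\beta^2 .$$
Since $\beta^2\le3(\tau^2\mathrm{opt}^2+\tau^2\Delta^2+\xi^2)$, for small $c_1$ we obtain
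$$\Delta'\le\Delta/2+9(\tau^2\mathrm{opt}^2+\xi^2)\le c_1 .$$
Iterating this inequality proves the proposition. ∎
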